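# Capacities of the Quantum-Limited Amplifier with Classical Feedback from Both Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum-limited amplifier delivers a signal to one receiver and an idler to another. We determine how far its communication rates can be raised if both receivers may send unlimited classical feedback to the sender. First, for every finite-dimensional isometric broadcast channel, we characterize the trade-off between nonnegative rates of classical and quantum communication to one receiver and the generation or consumption of entanglement with that receiver. The formula is single-letter, with an auxiliary quantum system of unrestricted dimension. Second, we find this region in closed form for the quantum-limited amplifier, at every gain $\kappa>1$ and every mean photon number constraint $N>0$. Third, we show that feedback raises the largest classical rate to either receiver of this amplifier by exactly
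$$\Delta=g(\kappa-1)+g(N/2)-g\big((\kappa-1)(N+1)+N/2\big)>0,$$
where $g$ is the entropy of a thermal state. No classical memoryless broadcast channel has such a gain. The gain is always less than $\log_2(e/2)$ bits, but it multiplies the capacity by an unbounded factor as $N\to0$. For simultaneous messages to both receivers we give an achievable region, without a matching converse.

## I. Introduction

Shannon showed that feedback does not increase the capacity of a classical memoryless channel [1]. On a broadcast channel, feedback can enlarge the capacity region [2, 3], but Shannon's argument still fixes the two intercepts. The best rate to one receiver stays the same even if the sender sees all past outputs of both.

The quantum-limited amplifier is a natural quantum broadcast channel. Alice supplies the input, Bob receives the amplified signal, and Charlie receives the idler. Qi and Wilde [4] found its classical broadcast region, as well as the trade-off between bits, qubits and entanglement for Alice and Bob. Their results are exact, so any improvement needs an additional resource. Here that resource is a classical link from each receiver back to Alice.

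Feedback from the intended receiver alone has been studied extensively. It leaves the classical capacity of entanglement-breaking channels [5] and pure-loss channels [6] unchanged, and it increases that of specially constructed channels [7, 8]. See [9] for recent converse methods. For the amplifier, two-way classical communication between Alice and Bob cannot raise the quantum capacity above $\log[\kappa/(\kappa-1)]$ [10], and the finite-energy version of that problem is treated in [11]. In work on environment-assisted capacities [12–14], the holder of the second output reports to the *receiver*. In our setting he reports only to the sender, who already knows the message.

We first find a single-letter trade-off region for this setting, valid for every finite-dimensional isometry and nonnegative communication rates. We then solve the same problem for the energy-constrained amplifier. The optimal input is one half of a two-mode squeezed vacuum whose other half is divided between Alice and Bob by a beamsplitter. As a consequence, we obtain both intercepts of the broadcast region with feedback, and both exceed the values in [4].

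The idea of using feedback to generate entanglement, and then spending it on dense coding, comes from [7, 8]. Our protocol combines the father protocol [15, 16] with assisted distillation [12, 13], applied to the state that the father protocol leaves behind. Our converse follows three quantities through a protocol. One is that of Ding, Quek, Shor and Wilde [6]. The bound becomes tight when we also follow the entropy of Alice's memory.

Section II states the entropy bound needed for the amplifier. Section III proves the trade-off theorems, and Section IV treats broadcasting. Sections V and VI interpret the results and list what remains open. The Appendix proves the entropy bound.

## II. Output entropy with a quantum memory

Logarithms are natural unless a base is shown. Put $\bar\kappa=\kappa-1>0$ and $g(x)=(x+1)\ln(x+1)-x\ln x$. The amplifier is the isometry $A\to BF$ given by
$$b=\sqrt\kappa\,a+\sqrt{\bar\kappa}\,e^\dagger,\qquad f^\dagger=\sqrt{\bar\kappa}\,a+\sqrt\kappa\,e^\dagger,$$
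with the mode $e$ in the vacuum. Bob receives $B$ and Charlie receives $F$. The channel $A\to B$ is denoted by $\mathcal N$.

We write $H(A|W)=H(A)-I(A;W)$ and use two standard facts.

* **Continuity.** Entropy is continuous on states of finitely many modes with bounded mean photon number, also when a fixed finite-dimensional system is attached [17].
* **Truncation.** If $W$ is compressed to an increasing, exhaustive family of finite-dimensional subspaces, mutual informations with $W$ converge to their original values. This follows from lower semicontinuity and data processing.

Fix $0\le m\le N$. Take a two-mode squeezed vacuum with $N$ photons per mode, and call one mode $A$. Split the other on a beamsplitter into $W$, with $m$ photons, and $A'$, with $N-m$ photons. Call the resulting pure state $\psi^m$. For this state,
$$H(A|W)=g(N-m)-g(m),\qquad H(B|W)=g(\kappa N+\bar\kappa-m)-g(m).\tag{1}$$
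The first formula follows from purity. For the second, $|\langle bw\rangle|^2=m\langle bb^\dagger\rangle$, so a two-mode squeezer takes $BW$ to the product of a thermal state and the vacuum. The squeezer conserves $b^\dagger b-w^\dagger w$, which fixes the thermal photon number.

**Theorem 1.** *Let $0<m<N$ and*
$$s=\frac{g'(m)+g'(\kappa N+\bar\kappa-m)}{g'(m)+g'(N-m)}\in(0,1).$$
*Among all states $\rho_{AW}$ with $\langle a^\dagger a\rangle\le N$ and arbitrary $W$, the quantity $H(B|W)-sH(A|W)$ is minimized by $\psi^m$.*

This is a finite-energy sharpening, for a vacuum idler, of the conditional entropy power inequality of De Palma and Trevisan [18]. It serves only as a tool here. Since we know of no published statement, a full proof is in the Appendix.

## III. Trading quantum and classical resources with feedback

In this section the channel $A\to BF$ is either a finite-dimensional isometry or the amplifier.

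A protocol starts with Alice holding a uniform message $M$ with $d_C$ values, and a $d_Q$-dimensional system maximally entangled with a reference. She shares a maximally entangled state of rank $d_{\rm in}$ with Bob. Charlie initially shares nothing with either of them. All parties have unrestricted local quantum memories.

The channel is used $n$ times. After each use, Bob and Charlie each apply a local instrument with finitely many outcomes and send the outcome to Alice. Her operations may depend on $M$ and on all feedback received so far. There is no other communication. For the amplifier, the total input photon number, averaged over messages and outcomes, must be at most $nN$.

At the end, Bob should hold both messages and share with Alice a maximally entangled state of rank $d_{\rm out}$. The error is the trace distance from this ideal state. The rates are
$$\tfrac1n\ln d_C,\qquad \tfrac1n\ln d_Q,\qquad \tfrac1n\ln(d_{\rm out}/d_{\rm in}).$$
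A triple $(C,Q,E)$ with $C,Q\ge0$ is *achievable* if it can be approached arbitrarily closely by sequences of protocols with vanishing error, in which these four dimensions grow at most exponentially in $n$. The capacity region is the set of achievable triples.

For a state $\rho_{AW}$, let $\mathcal R(\rho)$ be the set of triples with $C,Q\ge0$ and
$$
\begin{aligned}
C+2Q&\le I(W;B),\\
E-Q&\le H(A|W),\\
C+Q+E&\le H(B).
\end{aligned}\tag{2}
$$
The second entropy is evaluated before the channel acts, and the other two quantities after it.

### A. Achievable rate region

**Theorem 2.** *Consider states $\rho_{AW}$ with $W$ finite-dimensional. For the amplifier, require also that $\rho_A$ be supported on finitely many number states and have mean photon number below $N$. Every triple in the closure of the union of the sets $\mathcal R(\rho)$ is achievable. If $E\ge0$, it is achievable with $d_{\rm in}=1$.*

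**Proof.** Purify $\rho_{AW}$ to $\psi_{A'AW}$ with $A'$ finite-dimensional. Put $G=A'F$, $I=I(W;B)$ and
$$h=\min\{H(A'),H(G)\}=\min\{H(AW),H(BW)\}.$$
We first achieve the triple
$$\big(0,\ I/2,\ I/2+h-H(W)\big).\tag{3}$$
Fix $\delta>0$. System labels now refer to $n$ copies, while entropies refer to one copy of $\psi$.

*The input.* Take a most probable type class of eigenvector strings of $\psi_W^{\otimes n}$. Let $P$ project onto $d$ of these strings, where $d$ is the largest power of two not exceeding the size of the class. Then $\ln d=nH(W)+o(n)$, and $P$ has probability at least $1/\mathrm{poly}(n)$.

The normalized vector $\Phi\propto P|\psi\rangle^{\otimes n}$ is maximally entangled between $W$ and $A'A$, and
$$\Phi_X\le \mathrm{poly}(n)\,\psi_X^{\otimes n},\qquad X\in\{A,A',B,G\}.\tag{4}$$
For the amplifier, (4) and Hoeffding's inequality show that $\Phi_A$ satisfies the photon constraint, with a margin linear in $n$, when $n$ is large.

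The $\delta$-typical projectors $\Pi_X$ of $\psi_X^{\otimes n}$ fail with exponentially small probability. This follows from Chernoff's bound and $\operatorname{Tr}\psi_X^{3/4}<\infty$. For the amplifier, the latter holds because $X$ consists of at most one mode of finite energy and a finite-dimensional system. By (4), the failure probabilities on $\Phi$ are also exponentially small.

*Transmission.* We use the following one-shot result [16, Theorem IV.1]. Let $\varphi_{WGB}$ be a finite-dimensional pure state, with $\dim W=d=d_1d_2$ and $\dim G=d_G$. There are a factorization $W=W_1W_2$, with $\dim W_i=d_i$, and an isometry on $W_2B$ that produce a maximally entangled state with $W_1$, in tensor product with a copy of $\varphi$ in which Bob holds both $W$ and $B$. The trace-norm error is at most
$$2\Big[\frac{2d_1^2d_G}{d}\big(\operatorname{Tr}\varphi_B^2+2\operatorname{Tr}\varphi_W^2\operatorname{Tr}\varphi_G^2\big)\Big]^{1/4}.\tag{5}$$

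Apply this to $\varphi\propto\Pi_G\Pi_B\Phi$. By (4) and $I\le2H(W)$, the bracket in (5) is at most $d_1^2e^{-n(I-2\delta)+o(n)}$. The error therefore vanishes if $d_1$ is a power of two with $\ln d_1=n(I/2-2\delta)+O(1)$. If $I\le4\delta$, we take $d_1=1$ and no decoding is needed.

Since $\Phi$ is maximally entangled, Alice can prepare it by a local isometry from her quantum message and a shared maximally entangled state of rank $d_2$. The reference plays the role of $W_1$, and Bob's share that of $W_2$. She keeps $A'$ and sends $A$. Bob then recovers the message. Up to vanishing error, the parties are left with $\Phi_{A'\tilde BF}$, where Bob holds $\tilde B\cong WB$.

*Recovery of entanglement.* The states $\Phi_{\tilde B}$ and $\Phi_G$ have the same nonzero spectrum. By (4) and monotonicity of eigenvalues, the eigenvalues of $\Phi_{A'}$ and $\Phi_{\tilde B}$ above $e^{-n(h-\delta)}$ have total weight $o(1)$. Remove them by spectral projections, and truncate $\tilde B$ and $F$ to finite dimensions. This gives a subnormalized vector $\chi$ within $o(1)$ of $\Phi$, with
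$$\operatorname{Tr}\chi_{\tilde B}^2\le e^{-n(h-\delta)},\qquad \operatorname{Tr}\chi_{\tilde BF}^2=\operatorname{Tr}\chi_{A'}^2\le e^{-n(h-\delta)}.$$

Let $d_3$ be a power of two with $\ln d_3=n(h-2\delta)+O(1)$. If $h\le2\delta$, skip this step. Charlie measures his truncated space, of dimension $d_F$, in a Haar-random basis and obtains $y$. Bob embeds his truncated space in $\mathbb C^J\otimes\mathbb C^{d_3}$, applies a Haar-random unitary, measures the first factor and obtains $z$.

Put $\sigma_y=\langle y|\chi_{\tilde BF}|y\rangle$. Let $\omega_{yz}$ be Bob's remaining unnormalized state, and let $\omega^0_{yz}$ be its traceless part. The second moments of Haar measure give
$$
\begin{aligned}
\mathbb E_{\rm Bob}\|\omega^0_{yz}\|_2^2&=\frac{d_3^2-1}{J^2d_3^2-1}\Big(\operatorname{Tr}\sigma_y^2-\frac{(\operatorname{Tr}\sigma_y)^2}{Jd_3}\Big)\le\frac{\operatorname{Tr}\sigma_y^2}{J^2},\\
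\mathbb E_{\rm Charlie}\operatorname{Tr}\sigma_y^2&=\frac{\operatorname{Tr}\chi_{\tilde B}^2+\operatorname{Tr}\chi_{\tilde BF}^2}{d_F(d_F+1)}.
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{y,z}\|\omega^0_{yz}\|_1\le\big(2d_3e^{-n(h-\delta)}\big)^{1/2}\to0.$$

Fix measurements that meet this bound. Given $y$ and $z$, the state of $A'$ and $\mathbb C^{d_3}$ is pure, and on average Bob's marginal is nearly maximally mixed. Alice learns $y$ and $z$ through the feedback links. By Uhlmann's theorem she can bring the state close to a standard maximally entangled state, and Bob need not do anything further. The net entanglement is $\ln d_3-\ln d_2$, so letting $\delta\to0$ proves (3).

*The rest of the region.* Superdense coding turns (3) into any triple with
$$C+2Q=I(W;B),\qquad E-Q\le\min\{H(A|W),H(B|W)\}.\tag{6}$$
Given a triple in $\mathcal R(\rho)$, pass $W$ through an erasure channel, with the erasure probability chosen so that $I(W;B)=C+2Q$. This does not decrease $H(A|W)$. It also makes $H(B|W)=H(B)-C-2Q\ge E-Q$. Hence (6) applies.

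*No initial entanglement.* Suppose that $E\ge0$. Take a block protocol whose net entanglement rate is at least $E-\delta$ and which consumes at most $cn$ nats of entanglement. Running it $k$ times and reusing the generated entanglement requires an initial stock of at most $n(c+k\delta)$.

With trivial $W$, the protocol above creates this stock from nothing, at rate $\min\{H(A),H(B)\}$. This rate is positive for some admissible input, unless the only triple under consideration is $(0,0,0)$. For fixed $k$ the accumulated error vanishes as $n\to\infty$. Since each input mode has bounded photon number, the errors change the energy by $o(n)$. The overhead disappears on letting $k\to\infty$ and then $\delta\to0$. ∎

### B. Outer bound for the capacity region

**Lemma 3.** *If $(C,Q,E)$ is achievable, then for every $\delta>0$ there is a state $\rho_{AW}$, with $W$ finite-dimensional, for which the inequalities (2) hold to within $\delta$. For the amplifier, this state satisfies $\langle a^\dagger a\rangle\le N$.*

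**Proof.** Give Bob the reference of the quantum message, and use the transmitted qubits for superdense coding. This turns $(C,Q,E)$ into $(C+2Q,0,E-Q)$. It preserves the left sides of (2) and the average channel inputs, and it does not increase the error. We may therefore assume $Q=0$.

Let every party keep the environments of its local operations. Then Alice applies isometries, and each instrument has one Kraus operator per outcome. Denote the memories of Alice, Bob and Charlie by $A'$, $B'$ and $F'$. Let $T$ be Bob's feedback so far, a copy of which he keeps in $B'$. Let $X$ consist of $M$ and all feedback so far from both receivers. Conditioned on $X$, the global state is pure.

We follow the quantities
$$P_1=I(M;B'),\qquad P_2=H(A'|X),\qquad P_3=I(M;B')+H(B'|MT).$$
Initially $P_1=0$ and $P_2=P_3=\ln d_{\rm in}$. Every channel input and output has finite entropy, so the steps below also show inductively that all these entropies are finite.

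*Feedback increases none of the three.* For $P_1$ this is data processing. For $P_2$, an instrument of Bob or Charlie decomposes Alice's marginal into conditional states, and concavity of entropy applies. Bob's instrument does not increase $H(B'|MT)$, by the same concavity argument applied to a purification of $B'$. Operations of Alice and Charlie do not change the state of $MTB'$.

*A channel use.* Suppose that Alice has split the input $A_i$ from her memory. Put $W_i=XB'F'$, taken just before the outputs arrive. The three quantities change by
$$
\begin{aligned}
\Delta P_1&=I(M;B_i|B')\le I(W_i;B_i),\\
\Delta P_2&=-H(A_i|A'X)=H(A_i|W_i),\\
\Delta P_3&=H(B_i|B')\le H(B_i).
\end{aligned}\tag{7}
$$
The second line uses the conditional purity of $A_iA'B'F'$. The third uses the fact that $B'$ contains $T$.

*The final values.* Fano's inequality gives $P_1\ge\ln d_C-o(n)$. Let $K_A$ and $K_B$ be the registers holding the generated entanglement. Conditioned on $X=x$, purity and data processing show that both $H(A')$ and $H(B')$ are at least
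$$\tfrac12I(K_A;K_B)\ge-H(K_A|K_B).$$
Average over $x$, and use concavity and continuity of conditional entropy [17]. Both $H(A'|X)$ and $H(B'|X)$ are then at least $\ln d_{\rm out}-o(n)$. Since $H(B'|MT)\ge H(B'|X)$,
$$P_2\ge\ln d_{\rm out}-o(n),\qquad P_3\ge\ln d_C+\ln d_{\rm out}-o(n).$$

Now sum (7) over $i$, and set $\rho_{AW}=\frac1n\sum_i|i\rangle\langle i|\otimes\rho_{A_iW_i}$, with the index included in $W$. The averages of the three right sides of (7) are at most $I(W;B)$, $H(A|W)$ and $H(B)$. This state obeys the photon constraint. Truncating $W$ finishes the proof. ∎

**Theorem 4.** *For a finite-dimensional isometry, the capacity region with feedback from both receivers is the closure of $\bigcup_\rho\mathcal R(\rho)$, where $W$ ranges over all finite dimensions.*

**Proof.** If (2) holds to within $\delta$, then $((C-\delta)_+,(Q-\delta)_+,E-2\delta)\in\mathcal R(\rho)$. The claim follows from Theorem 2 and Lemma 3. ∎

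**Theorem 5.** *For the quantum-limited amplifier with $\kappa>1$ and mean photon constraint $N>0$, the capacity region with feedback from both receivers consists of the triples with $C,Q\ge0$ that satisfy, for some $m\in[0,N]$,*
$$
\begin{aligned}
C+2Q&\le g(\kappa N+\bar\kappa)+g(m)-g(\kappa N+\bar\kappa-m),\\
E-Q&\le g(N-m)-g(m).
\end{aligned}\tag{8}
$$
*Triples with $E\ge0$ need no initial entanglement.*

**Proof.** By (1), $H(B|W)\ge H(A|W)$ for $\psi^m$. The third inequality of (2) is therefore redundant for this state, and $\mathcal R(\psi^m)$ is given by (8). Truncating the squeezed vacuum in the number basis, before the beamsplitter, gives states covered by Theorem 2. Their entropies converge to those of $\psi^m$. This proves achievability.

Conversely, let $\rho_{AW}$ satisfy the photon constraint. Thermal states maximize entropy at fixed energy, so $H(B)\le g(\kappa N+\bar\kappa)$ and $|H(A|W)|\le g(N)$. Choose $m\in[0,N]$ with $H(A|W)=g(N-m)-g(m)$. Theorem 1 gives
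$$H(B|W)\ge g(\kappa N+\bar\kappa-m)-g(m).$$
For $m=0$ and $m=N$ this follows by taking a limit, since $s$ is bounded. Thus $\mathcal R(\rho)\subseteq\mathcal R(\psi^m)$. The union of the regions (8) is closed, so Lemma 3 completes the proof. ∎

### C. Comparison with the region without feedback

At $m=N$, the first bound in (8) is the entanglement-assisted capacity, which is also attained in [4]. Feedback helps by reducing the net entanglement cost at smaller rates.

The effect on quantum communication can be large. For $\kappa=2$ and $N=200$, the parameters used in [4], the quantum capacity is at most one qubit per use, even with two-way communication between Alice and Bob [10]. Taking $m=194$ and $C=E=0$ in (8) gives about $5.0$ qubits per use.

## IV. The amplifier broadcast channel with feedback

Now Alice sends independent classical messages to Bob and Charlie, at rates $R_B$ and $R_C$, with no initial entanglement. Without feedback, the capacity region is the union over $\lambda\in[0,1]$ of [4]
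$$
\begin{aligned}
R_B&\le r_B(\lambda):=g(\kappa\lambda N+\bar\kappa)-g(\bar\kappa),\\
R_C&\le r_C(\lambda):=g(\bar\kappa(N+1))-g(\bar\kappa(\lambda N+1)).
\end{aligned}\tag{9}
$$
Define
$$\Delta(N)=g(\bar\kappa)+g(N/2)-g(\bar\kappa(N+1)+N/2).$$

### A. Achievable rate region

**Theorem 6.** *With feedback from both receivers, the pair $(0,\ r_C(0)+\Delta(N))$ is achievable. So is $(r_B(\lambda)+\Delta(\lambda N),\ r_C(\lambda))$ for every $\lambda\in(0,1]$.*

**Proof.** For $\lambda=1$, take $m=N/2$ and $Q=E=0$ in Theorem 5.

The proofs of Theorem 2 and Lemma 3 remain valid when Bob and Charlie are exchanged. The state $\psi^{N/2}$ is symmetric in $W$ and $A'$, so $H(FW)=H(BA')=H(BW)$. Hence
$$H(A|W)=0,\qquad H(F|W)=H(B|W)=g(\bar\kappa)-\Delta(N)>0.\tag{10}$$
Charlie can therefore receive at rate $I(W;F)=r_C(0)+\Delta(N)$.

For $0<\lambda<1$, run Bob's protocol with photon budget $\lambda N$. In each block, the input averaged over Bob's message is within $o(1)$ of a state satisfying (4), with $\psi_A$ a truncated thermal state.

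Consider the classical-quantum channel that displaces $\psi_A$ by $\alpha$ and outputs $F$. Take a finite constellation with mean energy below $(1-\lambda)N$ that approximates the Gaussian of this variance, and truncate the output. By continuity, the Holevo information can be made arbitrarily close to $r_C(\lambda)$. At any smaller rate, random codes have exponentially small error [19]. After expurgation, every codeword has energy at most $n(1-\lambda)N$.

Alice displaces each block by such a codeword, chosen according to Charlie's message. By (4), Charlie decodes it with vanishing error. So does Bob, because the amplifier is degradable [20]. By the gentle measurement lemma, the two decodings disturb the global state negligibly. Both receivers then undo the known output displacements and resume Bob's protocol.

Finally, $\psi_A$ has zero mean. By (4) and Hoeffding's inequality, the cross term in the input energy is $o(n)$, so the photon constraint is met. ∎

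### B. Outer bound for the intercepts

**Theorem 7.** *With feedback from both receivers, the largest achievable rates are*
$$\max R_B=r_B(1)+\Delta(N),\qquad \max R_C=r_C(0)+\Delta(N).$$

**Proof.** Theorem 6 gives achievability. To bound either rate, regard the other message as Alice's local randomness.

For Bob, $Q=E=0$ in (8) forces $m\le N/2$, and the first bound in (8) increases with $m$.

For Charlie, Lemma 3 gives a state with $R_C\le I(W;F)+\delta$ and $H(A|W)\ge-\delta$. Let $W'$ purify $\rho_{AW}$. Then
$$H(A|W')=-H(A|W),\qquad H(F|W)=H(B|W')-H(A|W').$$
Apply Theorem 1 to $\rho_{AW'}$ with $m=N/2$, and use (10). This gives
$$H(F|W)\ge g(\bar\kappa)-\Delta(N)+(1-s)H(A|W)\ge g(\bar\kappa)-\Delta(N)-\delta.$$
Since $H(F)\le g(\bar\kappa(N+1))$, the claim follows as $\delta\to0$. ∎

### C. Size of the gain and large $\kappa$ limit

Let $S(u)=g((e^u-1)/2)$. Then
$$\Delta(N)=S(u)+S(v)-S(u+v),\qquad e^u=2\kappa-1,\quad e^v=N+1.$$
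We have $S(0)=0$, and $S'(u)=e^u\operatorname{artanh}(e^{-u})$ is strictly decreasing. Hence $\Delta$ is positive and strictly increasing in both $\kappa$ and $N$. In particular, Theorem 6 strictly improves every Pareto-optimal pair in (9).

Since $S(u)-u\to\ln(e/2)$, the supremum of the gain is $\log_2(e/2)\approx0.443$ bits. Most of it is already present at the parameters $\kappa=2$, $N=5$ of [4]. There Bob's largest rate rises from $2.97$ to $3.37$ bits, and Charlie's from $2.14$ to $2.55$ bits.

At fixed $\kappa$ and small $N$, the intercepts of (9) are $O(N)$, whereas
$$\Delta(N)=\tfrac N2\ln\tfrac1N+O(N).$$
The ratio of the capacities with and without feedback thus diverges. As $\kappa\to\infty$ at fixed $N$, both intercepts tend to $g(N/2)$, in place of the value $\ln(1+N)$ found in [4].

## V. Discussion

The system $W$ is the part of the input's purification that Bob holds in advance. He gains $I(W;B)$ in information, while Alice's entanglement with the two receivers changes by $H(A|W)$. The feedback links allow that entanglement to be concentrated on Bob, up to the limit $H(B|W)$ set by his own entropy. Setting $Q=E=0$ in Theorem 4 gives the classical capacity
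$$\sup_{\rho_{AW}:\,H(A|W)\ge0}\ \min\{I(W;B),H(B)\}.$$
A classical $W$ always satisfies the constraint, and restricting to such $W$ gives the Holevo information. Any further gain comes from quantum side information with nonnegative conditional entropy, such as that in $\psi^{N/2}$.

The term $H(B)$ distinguishes amplification from loss. For a pure-loss channel, coherent states already attain the largest output entropy as their communication rate, and the proof of Lemma 3 shows that the two feedback links add nothing. For the amplifier, the capacity without feedback falls short of that entropy by $g(\bar\kappa)$. Theorem 7 says exactly how much of this shortfall can be recovered.

## VI. Conclusion

With classical feedback from both outputs, we have found the trade-off region for nonnegative communication rates, both for finite-dimensional isometries and for the energy-constrained quantum-limited amplifier. We have also found both intercepts of the amplifier's broadcast region.

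We have not determined the broadcast region between the intercepts, and we have no dimension bound for $W$ in Theorem 4. Our converses concern vanishing error. An amplifier with a thermal idler is not an isometry onto the two receivers and is not covered.

## Appendix: Proof of Theorem 1

We use the heat-flow method of [21, 18], with classical noise correlated with a quantum memory as in [22]. The noise is chosen so that it preserves the optimizers, and the Fisher information is resolved into the quadratic forms of [23].

By truncation we may assume that $W$ is finite-dimensional. Below, a memory consists of $W$ and finitely many modes, and every mode has finite energy. We fix $m$ and write $x=m+\theta$ for $0<\theta<1$.

### 1. Quadratic forms

For states $\sigma',\sigma$ and a trace-class operator $X$, define
$$\Gamma_\theta(X;\sigma',\sigma)=\sup_Z\big\{2\operatorname{Re}\operatorname{Tr}Z^\dagger X-(1-\theta)\operatorname{Tr}\sigma'ZZ^\dagger-\theta\operatorname{Tr}\sigma Z^\dagger Z\big\},$$
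where $Z$ is bounded. In eigenbases of the two states, this equals $\sum_{ij}|X_{ij}|^2/((1-\theta)p_i'+\theta p_j)$. Put $\Gamma_\theta(X;\sigma)=\Gamma_\theta(X;\sigma,\sigma)$ and $\gamma_\sigma(X)=\int_0^1\Gamma_\theta(X;\sigma)\,d\theta$. We need three properties.

**(i)** For a random channel $\mathcal M$ and a random operator $X$, possibly dependent,
$$\Gamma_\theta(\mathbb E\mathcal M(X);\mathbb E\mathcal M(\sigma))\le\mathbb E\,\Gamma_\theta(X;\sigma).$$
This follows from the operator Schwarz inequality for $\mathcal M^\dagger$.

**(ii)** If $\pm X\le\eta\sigma$, then $\Gamma_\theta(X;\sigma)\le\eta^2$. To see this, write $X=\sigma^{1/2}T\sigma^{1/2}$ with $\|T\|\le\eta$, and use
$$\frac{p_ip_j}{(1-\theta)p_i+\theta p_j}\le(1-\theta)p_j+\theta p_i.$$

**(iii)** If in addition $\operatorname{Tr}X=0$ and $\eta<1$, the relative entropy satisfies
$$\frac{\gamma_\sigma(X)}{2(1+\eta)}\le D(\sigma+X\|\sigma)\le\frac{\gamma_\sigma(X)}{2(1-\eta)}.$$
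Indeed, termwise integration in the eigenbases gives $D(\sigma'\|\sigma)=\int_0^1\theta\,\Gamma_\theta(\sigma'-\sigma;\sigma',\sigma)\,d\theta$. Compare $\sigma'$ with $(1\pm\eta)\sigma$ in the supremum. Then use $\Gamma_\theta(X;\sigma)=\Gamma_{1-\theta}(X;\sigma)$, valid for Hermitian $X$.

For a state $\rho$ of a mode $a$ and a memory, set
$$J_\theta(\rho)=\Gamma_\theta([a,\rho];\rho).$$
This is unchanged by unitaries on the memory and by adjoining an independent memory. The energy constraint enters through the following lemma.

**Lemma 8.** *If $\langle aa^\dagger\rangle\le L$, then*
$$V(\theta)=(L-x)^2\,\theta J_\theta(\rho)-x(L-x)$$
*is nondecreasing on $(0,1)$.*

**Proof.** Work in an eigenbasis of $\rho$, omitting pairs with $p_i=p_j=0$. We have $\sum|a_{ij}|^2p_i=\langle aa^\dagger\rangle$ and $\sum|a_{ij}|^2(p_i-p_j)=1$. Put $u=\theta J_\theta$ and $r_{ij}=(p_i-p_j)/((1-\theta)p_i+\theta p_j)$. Then
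$$u+1=\sum|a_{ij}|^2p_ir_{ij},\qquad u'=\sum|a_{ij}|^2p_ir_{ij}^2.$$
Termwise differentiation is valid because the $r_{ij}$ are uniformly bounded on compact subintervals. Therefore
$$V'=(L-x)^2u'-2(L-x)(u+1)+L\ge\sum|a_{ij}|^2p_i\big[(L-x)r_{ij}-1\big]^2\ge0.\quad∎$$

### 2. Noise recorded in a coherent state

Let $\rho_\xi$ denote $\rho$ displaced by $\xi$. Let $\zeta$ be a circular complex Gaussian with $\mathbb E|\zeta|^2=m$. Define
$$\Lambda_t(\rho)=\mathbb E\big[\rho_\xi\otimes|\zeta\rangle\langle\zeta|_K\big],\qquad \xi=\sqrt{t/m}\,\zeta^*.$$
The new mode $K$, with annihilation operator $k$, joins the memory. Its marginal is the thermal state $\tau$ with $m$ photons.

A beamsplitter on the two memory modes, and displacement covariance of the amplifier, give respectively
$$\Lambda_{t'}\Lambda_t(\rho)\cong\Lambda_{t+t'}(\rho)\otimes\tau,\qquad \mathcal N\Lambda_t=\Lambda_{\kappa t}\mathcal N.\tag{11}$$

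Put $Y=[a,\rho]$. The first-order term of $\rho_\xi-\rho$ is $\ell_\xi=-\xi^*Y-\xi Y^\dagger$. Call $\rho$ *smooth* if, for some $c$ and all $|\xi|\le1$,
$$\pm\ell_\xi\le c|\xi|\rho,\qquad \pm(\rho_\xi-\rho-\ell_\xi)\le c|\xi|^2\rho.$$
Both $\Lambda_t$ and $\mathcal N$ preserve smoothness, being positive and displacement covariant. By (ii), $J_\theta$ is bounded in $\theta$ for a smooth state.

Any state becomes smooth after a random displacement with density proportional to $\exp(-\sqrt{1+|y|^2/\epsilon^2})$. This follows from Taylor's theorem, since the first two derivatives of the density are bounded by a constant times the density. The added energy vanishes as $\epsilon\to0$. By continuity of the entropies, and continuity of the claimed bound in $N$, it suffices to prove Theorem 1 for smooth states.

**Lemma 9.** *For smooth $\rho$, as $t\downarrow0$,*
$$H(\Lambda_t\rho)=H(\rho)+g(m)+t\int_0^1\frac{\theta J_\theta(\rho)}{x}\,d\theta+o(t).$$

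**Proof.** Let $\Omega$ be defined like $\Lambda_t\rho$, but with $\xi$ set to zero when $|\zeta|>t^{-1/8}$. This event has probability $\exp(-t^{-1/4}/m)$. Conditioned on it, both states have entropy $O(\ln(1/t))$, by their energies. The standard bounds on the entropy of a mixture give $H(\Omega)-H(\Lambda_t\rho)=o(t)$.

Expanding the relative entropies shows that
$$H(\Omega)-H(\rho)-g(m)=\mathbb E\,D(\rho_\xi\|\rho)-D(\Omega\|\rho\otimes\tau).\tag{12}$$
Now $|\xi|=O(t^{3/8})$. By (ii), (iii) and circular symmetry, the first term on the right is
$$t\gamma_\rho(Y)+o(t)=t\int_0^1J_\theta\,d\theta+o(t).$$

For the second term, we have $\pm(\Omega-\rho\otimes\tau)\le O(t^{3/8})\,\rho\otimes\tau$. Since $\mathbb E\,\zeta|\zeta\rangle\langle\zeta|=k\tau$,
$$\Omega-\rho\otimes\tau=-\sqrt{t/m}\,(Y\otimes k\tau+\text{h.c.})+R,\qquad \gamma_{\rho\otimes\tau}(R)=o(t).$$
Here the Taylor remainder has $\gamma=O(t^{3/2})$ by (ii), and the omitted tail of the linear term has $\gamma=o(t)$ by (i) and (ii).

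The two leading terms occupy disjoint matrix entries. By (iii), the second term of (12) is therefore $(t/m)\gamma_{\rho\otimes\tau}(Y\otimes k\tau)+o(t)$. Using $\tau_{l-1}/\tau_l=(m+1)/m$ and $\sum_l l\tau_l=m$, we find
$$\frac1m\gamma_{\rho\otimes\tau}(Y\otimes k\tau)=m\sum_{ij}|Y_{ij}|^2\frac{\ln[(m+1)p_i/(mp_j)]}{(m+1)p_i-mp_j}=\int_0^1\frac{mJ_\theta}{x}\,d\theta.$$
Subtracting, and using $1-m/x=\theta/x$, proves the lemma. ∎

**Lemma 10.** *Let $v\ge0$, and let real numbers $\alpha_i$ satisfy $\alpha_1+\alpha_2+\alpha_3=1$. Then*
$$\theta J_\theta(\Lambda_v\mathcal N\sigma)\le\frac{\alpha_1^2}{\kappa}\,\theta J_\theta(\sigma)+\frac{\alpha_2^2}{\bar\kappa}+\frac{\alpha_3^2\,x}{v}.$$
*If $v=0$, we require $\alpha_3=0$ and omit the last term.*

**Proof.** Put $P=|0\rangle\langle0|$ and $T=|1\rangle\langle0|$. Write $\Lambda_v\mathcal N\sigma=\mathbb E\,\mathcal M_\zeta(\sigma\otimes P\otimes P)$. The channel $\mathcal M_\zeta$ amplifies with the second factor as idler, displaces $B$ by $\sqrt{v/m}\,\zeta^*$, and displaces the third factor $K$ by $\zeta$.

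Then $[b,\Lambda_v\mathcal N\sigma]=\mathbb E\,\mathcal M_\zeta(X_i)$ for each of
$$
\begin{aligned}
X_1&=\kappa^{-1/2}\,[a,\sigma]\otimes P\otimes P,\\
X_2&=-\bar\kappa^{-1/2}\,\sigma\otimes T\otimes P,\\
X_3&=\sqrt{m/v}\ \sigma\otimes P\otimes(T-\zeta^*P/m).
\end{aligned}
$$
For the first two, displacing the signal or the idler by $\xi$ displaces $B$ by $\sqrt\kappa\,\xi$ or $\sqrt{\bar\kappa}\,\xi^*$, and we differentiate at $\xi=0$. For the third, the commutator with $b$ acts on the displaced output as $-\sqrt{m/v}\,\partial_\zeta$. We integrate by parts against the Gaussian density times $|\zeta\rangle\langle\zeta|$.

Apply (i) to $\sum_i\alpha_iX_i$. The terms occupy disjoint matrix entries, because $[a,\sigma]$ has zero diagonal. The expected forms of $X_1$, $X_2$ and $X_3$ are
$$\frac{J_\theta(\sigma)}{\kappa},\qquad \frac1{\bar\kappa\theta},\qquad \frac mv\Big(\frac1\theta+\frac1m\Big)=\frac{x}{v\theta}.\quad∎$$

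### 3. The flow

For $L>m+1$, define
$$\phi(L)=\int_0^1\frac{d\theta}{x(L-x)}=\frac{g'(m)+g'(L-1-m)}{L}.$$
This function decreases strictly to zero. Put $L_t=N+1+t$, so that $s=\kappa\phi(\kappa L_0)/\phi(L_0)$. Define $\tilde L_t$ by
$$\kappa\phi(\tilde L_t)=s\phi(L_t).\tag{13}$$
Then $\tilde L_t$ increases smoothly from $\kappa L_0$ to infinity.

The function $\phi$ is a positive combination of powers of $1/L$, so $\ln\phi$ is convex in $\ln L$. Hence $\phi(\kappa L)/\phi(L)$ is nondecreasing. Together with (13), this gives
$$v_t:=\tilde L_t-\kappa L_t\ge0.$$

For a smooth state $\rho$ obeying the photon constraint, set
$$\rho^t=\Lambda_t\rho,\qquad \tilde\rho^{\,t}=\Lambda_{\tilde L_t-\tilde L_0}\mathcal N\rho,$$
and
$$\mathcal F(t)=\big[H(\tilde\rho^{\,t})-H(W)-g(\tilde L_t-1-m)\big]-s\big[H(\rho^t)-H(W)-g(L_t-1-m)\big].$$
Since $\Lambda_0\rho=\rho\otimes\tau$, Theorem 1 is the assertion $\mathcal F(0)\ge0$. The function $\mathcal F$ is continuous. We show that it is nonincreasing and that its limit at infinity is nonnegative.

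*Monotonicity.* Drop the subscript $t$. The state $\rho^t$ has $\langle aa^\dagger\rangle\le L$. Let $V$ be its function from Lemma 8. By (11), $\Lambda_v\mathcal N\rho^t\cong\tilde\rho^{\,t}\otimes\tau$. Apply Lemma 10 with
$$(\alpha_1,\alpha_2,\alpha_3)=\frac{(\kappa(L-x),\ \bar\kappa x,\ v)}{\tilde L-x}.$$
This gives
$$\theta J_\theta(\tilde\rho^{\,t})\le\frac{\kappa V}{(\tilde L-x)^2}+\frac{x}{\tilde L-x},\qquad\text{while}\qquad \theta J_\theta(\rho^t)=\frac{V}{(L-x)^2}+\frac{x}{L-x}.$$

We have $g'(L-1-m)=\int_0^1d\theta/(L-x)$. By Lemma 9 and (11), the right derivative of $\mathcal F$ thus satisfies
$$\mathcal F'_+(t)\le\int_0^1V(\theta)q(\theta)\,d\theta,\qquad q(\theta)=\frac1x\left[\frac{\kappa\,d\tilde L/dt}{(\tilde L-x)^2}-\frac{s}{(L-x)^2}\right].$$
Differentiating (13) shows that $\int_0^1q\,d\theta=0$. Since $(L-x)/(\tilde L-x)$ decreases with $\theta$, the function $q$ changes sign once, from positive to negative, at some $\theta_0$. As $V$ is nondecreasing,
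$$\mathcal F'_+(t)\le\int_0^1[V(\theta)-V(\theta_0)]\,q(\theta)\,d\theta\le0.$$

*Limit of the input term.* For $t>m$, apply to $\rho^t$ the two-mode squeezer with $k'=(k-\sqrt{m/t}\,a^\dagger)/\sqrt{1-m/t}$. The random displacements cancel in $k'$, so
$$\langle k'^\dagger k'\rangle\le\eta_t:=\frac{m(N+1)}{t-m}.$$
The squeezer conserves $a^\dagger a-k^\dagger k$. Subadditivity therefore gives
$$H(\rho^t)-H(W)\le g(L_t-1-m+\eta_t)+g(\eta_t).$$
The second bracket in $\mathcal F$ thus has limit superior at most zero.

*Limit of the output term.* Put $r=\tilde L_t-\tilde L_0$ and $\sigma=\mathcal N\rho$. Consider the classical-quantum channel that maps $\xi$ to $\sigma_\xi$ together with the coherent state $|\sqrt{m/r}\,\xi^*\rangle$. It maps the Gaussian of variance $r$ to $\tilde\rho^{\,t}$. Since $\int\sigma_\xi\,d^2\xi/\pi=\mathbb 1_B\otimes\rho_W$, it maps the Gaussian of variance $R$ to a state bounded by $R^{-1}\mathbb 1_{BK}\otimes\rho_W$.

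Data processing and operator monotonicity of the logarithm give
$$\ln R+H(W)-H(\tilde\rho^{\,t})\le\ln(R/r)-1+r/R.$$
Letting $R\to\infty$ yields $H(\tilde\rho^{\,t})-H(W)\ge1+\ln r$. Since $g(y)=1+\ln y+o(1)$ for large $y$, the first bracket in $\mathcal F$ has limit inferior at least zero.

Hence $\mathcal F(0)\ge\liminf_{t\to\infty}\mathcal F(t)\ge0$. ∎
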